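\documentclass[letterpaper, 12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\pmax{p_{\sf max}}
\def\ox{\overline{x}}
\def\oy{\overline{y}}
\def\uy{\underline{y}}
\newcommand{\NEP}[1]{{\sf NEP}_{\sf #1}}

\begin{document}

\title{A Sharp Threshold for Side Payments \\ among Any Number of Providers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Altman, Caron and Kesidis showed that a pricing game between two access providers and two content providers, with linear demand, has an interior equilibrium iff the side payment is at most about $4.64\%$ of the maximum price. We find the exact threshold for two groups of identical providers of any sizes, any smooth decreasing log-concave demand, and customer shares proportional to $(\text{price})^{-\beta}$. For $\beta<1$ we also assume that demand has a convex hazard rate. Unequal prices and all deviations are allowed. With linear demand and $n$ receivers, the threshold has order $n^{-2}$ in the original case $\beta=1$, and order $n^{-1}$ for $\beta<1$. Above the threshold, with at least two receivers, there is a single correlated equilibrium with positive conditional revenues, and in it the receivers charge users nothing. Finally, when the game without side payments has an interior equilibrium, we prove the ``paradox of side payments'': a payment below the receivers' price in that game hurts competing receivers, and helps the payers, in every equilibrium with positive revenues. Larger payments can reverse the paradox.
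\end{abstract}

\section{Introduction}

One question in the net neutrality debate is whether Internet Service Providers (ISPs) may bill Content Providers (CPs) for the traffic they deliver \cite{hahn}. Copyright holders have asked for payments in the opposite direction. Both requests presume that a payment benefits whoever collects it.

Altman, Caron and Kesidis \cite{ack} tested this presumption in a game where $n_1$ ISPs and $n_2$ CPs set usage-based prices, demand is linear, and customer shares are inversely proportional to prices. Their main theorem treats $n_1=n_2=2$: an interior Nash Equilibrium Point (NEP) exists iff the side payment is at most about $4.64\%$ of the maximum price. They also observed that the payment lowers the revenues of its receivers. Their analysis takes prices to be equal within each group and checks local optimality. Larger markets are examined by computation, for $n_1=n_2<10$.

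In this paper we prove the threshold theorem for all $n_1$ and $n_2$, for smooth log-concave demand, and for shares proportional to $(\text{price})^{-\beta}$, with a convex hazard rate assumed when $\beta<1$. Suppose that the receivers are the ISPs and that $n_1\ge2$. We obtain the following.
\begin{itemize}
\item An interior NEP exists iff the payment is at most $s^*$, the maximum of an explicit function of one variable. If the hazard rate is convex, there are at most two interior NEPs (Theorem \ref{thm:main}).
\item In the model of \cite{ack}, $s^*\sim n_2/(4(n_2+1)n_1^2)$ as $n_1\to\infty$. With linear demand and $\beta<1$, it has order $1/n_1$, and first-order conditions alone give the wrong order (Theorem \ref{thm:size}).
\item Above $s^*$, ISP prices are zero in every mixed or correlated equilibrium with positive conditional revenues (Theorem \ref{thm:corr}).
\item If the game without side payments has an interior NEP, the paradox holds at all such equilibria for payments below the ISPs' price at that NEP (Theorem \ref{thm:paradox}). It can fail for larger payments.
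\end{itemize}

Subsection \ref{sec:related} reviews earlier work, and section \ref{sec:setup} defines the game. The threshold is derived in section \ref{sec:side} and the paradox in section \ref{sec:paradox}. Section \ref{sec:conclusion} concludes.

\subsection{Related Work}
\label{sec:related}

The framework originates with Altman {\em et al.} \cite{abc}, who use linear demand. They find the threshold $1/3$ for one provider of each type. For two receivers with nearly equal prices and one payer, they find the threshold $(7-2\sqrt{10})/18$ and two interior equilibria. They also exhibit the paradox for one ISP paid by two CPs. These thresholds and that of \cite{ack} are the closest results known to us, and all are special cases of our formulas.

Kesidis \cite{kes1,kes2} allows convex and concave demand, with one provider of each type. Altman, Hanawal and Sundaresan \cite{ahs} consider several CPs behind a single ISP. Coucheney, Maill\'e and Tuffin \cite{cmt} study two ISPs and one CP in a multi-level game with flat-rate subscriptions. Power-law customer shares are a standard device in this literature, and we borrow them.

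That a unit tax can raise the profits of oligopolists is known from Seade \cite{seade} and from Anderson, de Palma and Kreider \cite{apk}. The paradox is a relative of this effect, since a side payment taxes one group and subsidizes a complementary one.

Two of our arguments adapt ideas from supermodular games. One is that complementarities can exclude asymmetric equilibria (see \cite{ajk}). The other, due to Milgrom and Roberts \cite{mr}, is that extreme pure equilibria bound all correlated equilibria and move monotonically with parameters. Our revenues vanish on large sets and jump at zero prices, so we give direct proofs.

\section{Problem set-up}
\label{sec:setup}

There are $n_1$ ISPs with prices $p_{1i}$ and $n_2$ CPs with prices $p_{2j}$. Each user buys from one provider of each type.

\subsection{Demand Response Model}

At total price $p$, demand is $D(p)$. The function $D$ is continuous on $[0,\infty)$, positive and $C^2$ on $[0,\pmax)$, and zero from $\pmax\in(0,\infty]$ on. Its \emph{hazard rate} is $h:=-D'/D$. We assume throughout:
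\begin{itemize}
\item[(A1)] $h$ is positive and nondecreasing on $[0,\pmax)$.
\end{itemize}
Thus $D$ is log-concave, which we will use in the form
\begin{equation}\label{lc}
D(z'+r')\,D(z+r)\le D(z'+r)\,D(z+r')\qquad(0\le z\le z',\ 0\le r\le r').
\end{equation}
If $\pmax<\infty$, then $h(p)\to\infty$ as $p\to\pmax$. Hence in all cases $p\mapsto p\,h(p)$ is an increasing bijection from $[0,\pmax)$ to $[0,\infty)$, and
\[
H\big(p\,h(p)\big):=h(p)
\]
defines a continuous function $H\ge h(0)>0$ on $[0,\infty)$. By \emph{linear demand} we mean $D(p)=(1-p)^+$, for which $H(Z)=1+Z$. More generally $D(p)=((1-p)^+)^\gamma$ gives $H(Z)=\gamma+Z$, and $D(p)=e^{-p}$ gives $H=1$.

\subsection{Customer Stickiness}

Fix $\beta>0$. Provider $i$ of type $k$ has the customer share
\[
\sigma_{ki}=\frac{p_{ki}^{-\beta}}{\sum_{l=1}^{n_k}p_{kl}^{-\beta}} .
\]
If some providers of a type charge zero, they split all customers equally. The model of \cite{ack} has $\beta=1$, and a smaller $\beta$ means more loyal customers. Our second standing assumption is:
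\begin{itemize}
\item[(A2)] if $\beta<1$, then $h$ is convex.
\end{itemize}
All the examples above have convex $h$. Competition within group $k$ will be measured by
\[
c_k:=\beta\,(1-1/n_k).
\]

\subsection{Revenues and equilibria}

CPs pay ISPs a regulated fee $s\in[0,\pmax)$ per unit of demand. For payments in the other direction, exchange the two groups. Providers choose $p_{1i}\ge0$ and $p_{2j}\ge s$, and earn
\begin{align*}
U_{1i}&=\sigma_{1i}\,(p_{1i}+s)\sum_j\sigma_{2j}\,D(p_{1i}+p_{2j}),\\
U_{2j}&=\sigma_{2j}\,(p_{2j}-s)\sum_i\sigma_{1i}\,D(p_{1i}+p_{2j}).
\end{align*}
For linear demand and $\beta=1$, these are the normalized revenues of \cite{ack} on the domain considered there.

NEPs are in pure strategies unless stated otherwise. A NEP is \emph{active} if all revenues are positive, and \emph{interior} if all prices are positive as well. For $s>0$, activity only excludes equilibria with no traffic at all. Indeed, if any traffic flows, each ISP can earn something by charging $0$, and each CP by charging slightly more than $s$.

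\section{Side Payments}
\label{sec:side}

\subsection{Equilibrium conditions}

We first show that equal prices within a group need not be assumed.

\begin{lemma}\label{lem:sym}
At an active NEP, providers of the same type charge the same price.
\end{lemma}

\begin{proof}
If a provider charges zero, a rival with a positive price earns nothing, so the whole group charges zero. Otherwise take two providers of the group, with weights $w_a=p_{ka}^{-\beta}$ and $w_b=p_{kb}^{-\beta}$, and let $R$ be the total weight of the rest. Let $\pi_a,\pi_b>0$ be their revenues divided by their shares. Neither gains by copying the other's price, so
\[
\frac{w_a\pi_a}{w_a+w_b+R}\ge\frac{w_b\pi_b}{2w_b+R},\qquad
\frac{w_b\pi_b}{w_a+w_b+R}\ge\frac{w_a\pi_a}{2w_a+R}.
\]
Multiplying gives $(2w_a+R)(2w_b+R)\ge(w_a+w_b+R)^2$, that is, $(w_a-w_b)^2\le0$.
\end{proof}

Let all ISPs charge $x$ and all CPs charge $y$. Their \emph{margins} are $m:=x+s$ and $q:=y-s$, so $m+q=x+y$. An ISP (when $x>0$) or a CP that deviates to the price $z$ earns, respectively,
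\[
f_1(z)=\frac{(z+s)\,D(z+y)}{1+(n_1-1)(z/x)^\beta},\qquad
f_2(z)=\frac{(z-s)\,D(x+z)}{1+(n_2-1)(z/y)^\beta}.
\]
Differentiation gives
\begin{equation}\label{deriv}
m\,f_1'(x)/f_1(x)=1-G_1,\qquad q\,f_2'(y)/f_2(y)=1-G_2,
\end{equation}
where
\[
G_1(m,q,s):=m\,h(m+q)+\frac{c_1m}{m-s},\qquad
G_2(m,q,s):=q\,h(m+q)+\frac{c_2q}{q+s}.
\]
An ISP could also take the whole market by charging zero. This does not pay iff
\begin{equation}\label{under}
(x+s)\,D(x+y)\ \ge\ n_1\,s\,D(y).
\end{equation}
No other large deviation has to be checked.

\begin{lemma}\label{lem:global}
Let $x\ge0$, $y>s$ and $x+y<\pmax$.
\begin{itemize}
\item[(a)] The price $y$ maximizes $f_2$ iff $G_2=1$.
\item[(b)] If $x>0$, then $x$ maximizes $f_1$ iff $G_1=1$ and \eqref{under} holds. When $\beta\ge1$ or $n_1=1$, \eqref{under} follows from $G_1=1$.
\end{itemize}
\end{lemma}

\begin{proof}
Both functions have the form $f(z)=\pi(z)/(1+Az^\beta)$ on $[z_0,\infty)$, with $A\ge0$ and $\pi(z)=\mu\,D(z+r)$. Here $(z_0,\mu,r)=(0,z+s,y)$ for an ISP and $(s,z-s,x)$ for a CP. Let $z^*>z_0$ be the candidate price. If it is optimal, then $f'(z^*)=0$ and $f(z^*)\ge f(z_0)$. The inequality is \eqref{under} for an ISP and is automatic for a CP. With \eqref{deriv}, this proves necessity.

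Conversely, let $f'(z^*)=0$. Below, $D$, $h$ and $h'$ are evaluated at $z+r$. While demand is positive, $\pi'=(1-\mu h)D$, and $\mu h$ is strictly increasing and unbounded. So there is $z_1$ such that $\pi'>0$ on $I=(z_0,z_1)$ and $\pi$, hence $f$, is nonincreasing beyond $z_1$. If $A=0$, then $z^*=z_1$ is optimal. If $A>0$, then $\pi'(z^*)>0$, so $z^*\in I$. On $I$, the derivative $f'$ has the sign of
\[
N:=(1+Az^\beta)\,g-A\pi,\qquad\text{where } g:=z^{1-\beta}\pi'/\beta>0 .
\]
We have $N'=(1+Az^\beta)\,g'$ and
\begin{equation}\label{shape}
\frac{z\,g'}{g}=1-\beta-z\left(h+\frac{h+\mu h'}{1-\mu h}\right).
\end{equation}
If $\beta\ge1$, then \eqref{shape} is negative. So $N$ is strictly decreasing, and its zero $z^*$ maximizes $f$.

If $\beta<1$, assume also that $f(z^*)\ge f(z_0)$. By (A2), \eqref{shape} is strictly decreasing in $z$. So $N$ strictly increases up to some $z_2\in[z_0,z_1]$ and strictly decreases afterwards. If $z^*\le z_2$, then $N<0$ on $(z_0,z^*)$, contradicting $f(z^*)\ge f(z_0)$. Hence $z^*>z_2$. Then $N<0$ on $(z^*,z_1)$, while on $(z_0,z^*)$ it can change sign only from negative to positive. The maximum of $f$ is therefore $\max\{f(z_0),f(z^*)\}=f(z^*)$.
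\end{proof}

In the \emph{neutral} game $s=0$, the two lemmas show that an active NEP exists iff $c_1,c_2<1$. It is then unique, with prices
\begin{equation}\label{neutral}
x_0=\frac{1-c_1}{H(2-c_1-c_2)},\qquad y_0=\frac{1-c_2}{H(2-c_1-c_2)} .
\end{equation}

Now let $s>0$, or let $s=0$ and $c_2<1$. For $0<m<\pmax$, the function $q\mapsto G_2(m,q,s)$ has a positive derivative on $(0,\pmax-m)$, starts below $1$, and tends to infinity. Let $\rho(m,s)$ be the point where it equals $1$. Then $\rho$ is continuous and nonincreasing in $m$, and nondecreasing in $s$.

The next lemma turns one-sided conditions into an equilibrium, for the same payment or any smaller one.

\begin{lemma}\label{lem:comp}
Let $n_1\ge2$ and $s>0$. Suppose that $x>0$, $y>s$ and $x+y<\pmax$, that \eqref{under} holds, and that
\[
G_1(m,q,s)\le1\le G_2(m,q,s).
\]
Let $0\le s'\le s$, with $c_2<1$ if $s'=0$. Then the game with payment $s'$ has an interior NEP with margins $m'\ge m$ and $q'\le q$. If $s'<s$, then $m'>m$.
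\end{lemma}

\begin{proof}
We have $\rho(m,s')\le\rho(m,s)\le q$. So the continuous function
\[
\psi(\mu):=G_1\big(\mu,\rho(\mu,s'),s'\big),\qquad m\le\mu<\pmax,
\]
satisfies $\psi(m)\le1$, strictly if $s'<s$ because $c_1>0$. Also $\psi(\mu)\ge\mu h(\mu)\to\infty$ as $\mu\to\pmax$. Choose $m'\ge m$ with $\psi(m')=1$, and set $q':=\rho(m',s')\le q$. The corresponding prices satisfy $x'\ge x$ and $y'\le y$.

By Lemma \ref{lem:global}, it remains to check \eqref{under} for $(x',y',s')$. This is trivial if $s'=0$. For a positive payment, \eqref{under} reads
\[
\int_0^{x}\Big(\frac1{z+s}-h(z+y)\Big)\,dz\ \ge\ \log n_1 .
\]
Replacing $(y,s)$ by $(y',s')$ does not lower the integrand. The new integrand is nonnegative on $[0,x']$, since there $(z+s')\,h(z+y')\le m'h(m'+q')\le1$. So replacing $x$ by $x'$ does not lower the integral either.
\end{proof}

\subsection{Study of the $n_1$ ISPs, $n_2$ CPs case}

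For $t>0$, let
\[
V(t):=\tfrac12\Big(1-c_2+t+\sqrt{(1-c_2+t)^2+4c_2t}\,\Big).
\]
This is the inverse of the increasing convex map $Y\mapsto Y-Y/(Y+c_2)$ on $Y>\max\{0,1-c_2\}$. Hence $V$ is increasing and concave. For $0<X<1-c_1$, define the following functions of $X$:
\begin{equation}\label{param}
T:=\frac{X}{X+c_1}-X,\qquad Y:=V(T),\qquad \eta:=H(X+Y),\qquad S:=\frac{T}{\eta}.
\end{equation}
Let $\mathcal X$ be the set of those $X$ for which $(x,y,s)=(X,Y,T)/\eta$ satisfies \eqref{under}.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). Let $n_1\ge2$, $n_2\ge1$ and $0<s<\pmax$.
\begin{itemize}
\item[(a)] If $c_1<1$, an interior NEP exists iff
\[
s\ \le\ s^*:=\max_{X\in\mathcal X}S(X).
\]
The maximum exists and is positive, and $\mathcal X=(0,1-c_1)$ when $\beta\ge1$. If $c_1\ge1$, there is no interior NEP, and we set $s^*:=0$.
\item[(b)] If $h$ is convex, there are at most two interior NEPs. If also $\beta\ge1$, there are exactly two for $s<s^*$ and exactly one for $s=s^*$.
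\item[(c)] Exactly one active NEP is not interior. At this point, $\NEP{B}$, ISPs charge $0$ and CPs charge $s+\rho(s,s)$.
\end{itemize}
\end{theorem}

In the model of \cite{ack}, the number of active NEPs is thus three, two or one as $s$ is below, at or above $s^*$, for all $n_1\ge2$ and $n_2\geq1$. The idea of the proof is to measure prices in units of $1/h$, which decouples the two groups.

\begin{proof}
\emph{Parametrization.} Take $x>0$ and $y>s$ with $x+y<\pmax$, and put $(X,Y,t):=h(x+y)\cdot(x,y,s)$. The equations $G_1=G_2=1$ become
\begin{equation}\label{scaled}
X+t=\frac{X}{X+c_1},\qquad Y-t=\frac{Y}{Y+c_2}.
\end{equation}
As $t>0$, they force $0<X<1-c_1$, $t=T(X)$ and $Y=V(t)$. In particular $c_1<1$. The definition of $H$ gives $h(x+y)=H(X+Y)$, so $s=S(X)$.

Conversely, let $0<X<1-c_1$ and $(x,y,s):=(X,Y,T)/\eta$. If $p$ solves $p\,h(p)=X+Y$, then $\eta=h(p)$ and $x+y=p$. So $G_1=G_2=1$, and $y>s$ by \eqref{scaled}. By Lemmas \ref{lem:sym} and \ref{lem:global}, interior NEPs are therefore in bijection with
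\begin{equation}\label{level}
\{X\in\mathcal X:\ S(X)=s\},
\end{equation}
and $\mathcal X$ is the whole interval when $\beta\ge1$.

\emph{Part (a).} Let $c_1<1$. The function $S$ is continuous and positive, and it tends to $0$ at both ends of the interval because $S\le T/h(0)$. The set $\mathcal X$ is relatively closed. It contains every $X$ near $1-c_1$, where the right side of \eqref{under} tends to $0$ and the left side has a positive limit. So the maximum $s^*$ is attained and positive. There is an interior NEP at $s^*$ and none beyond. Lemma \ref{lem:comp} gives one for each smaller positive payment.

\emph{Part (b).} Let $Q:=(X+Y)/T$. The total price is $SQ$, so
\begin{equation}\label{implicit}
T=S\,h(SQ).
\end{equation}
By \eqref{scaled}, $X/T=1/(1-c_1-X)-1$ and $Y/T=1+1/(Y+c_2-1)$. Therefore
\begin{equation}\label{Q}
Q=\frac1{1-c_1-X}+\frac1{Y+c_2-1}.
\end{equation}
As $T$ is strictly concave, $Y=V(T)$ is concave in $X$. Both denominators in \eqref{Q} are positive and concave, so $Q$ is convex.

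Suppose that $S(X_1)=S(X_2)=s$ with $X_1<X_2$. By convexity, $sQ<\pmax$ on $[X_1,X_2]$. Since $h$ is convex and nondecreasing, $T-s\,h(sQ)$ is strictly concave there. It vanishes at both ends, so it is positive in between. By \eqref{implicit}, this forces $S>s$ on $(X_1,X_2)$. Hence $S$ takes no value three times, and it takes its maximum only once. It takes each smaller positive value twice, by the intermediate value theorem. With \eqref{level}, this proves (b).

\emph{Part (c).} CP prices are at least $s>0$. So at an active NEP that is not interior, all ISPs charge $0$ by Lemma \ref{lem:sym}, and $q=\rho(s,s)$ by Lemma \ref{lem:global}(a). This profile has positive revenues. It is a NEP, because an ISP that raises its price loses all its customers.
\end{proof}

The set \eqref{level} is compact. For $0<s\le s^*$ there is thus an interior NEP with the highest ISP price, and it is unique since $q=\rho(m,s)$. Following \cite{ack}, we call it $\NEP{1}$, and we write $m^+(s)$ and $q^+(s)$ for its margins. As $\rho$ is nonincreasing in $m$, it has the lowest CP price among active NEPs.

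Two remarks complete the picture.
\begin{itemize}
\item \emph{A single receiver.} For $n_1=1$ the parametrization still holds, with $T=1-X$ and $\mathcal X=(0,1)$. Now $T$ decreases and $Q$ increases, so $S$ is strictly decreasing by \eqref{implicit}. For $s>0$, an interior NEP exists iff $s<S(0^+)=1/H(V(1))$, and it is unique. Linear demand and $n_2=1$ give the value $1/3$ of \cite{abc}.
\item \emph{Convexity cannot be dropped from (b).} Let $\beta=1$ and fix $s>0$. At the maximizer of $T$ we have $Q'>0$ by \eqref{Q}. So $T'>0$ and $Q'>0$ on a compact interval $J$ just to its left. Choose a positive nondecreasing $C^1$ function $h$ on $[0,\infty)$ with $h(sQ)=T/s$ on $J$. By \eqref{implicit}, $S=s$ on $J$, so there is a continuum of interior NEPs.
\end{itemize}

\subsection{Size of the threshold under linear demand}

For linear demand, $S=T/(1+X+V(T))$, and we can say how competition affects $s^*$.

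\begin{theorem}\label{thm:size}
Let demand be linear and $n_1\ge2$. The error terms below refer to $n_1\to\infty$ with $\beta$ fixed, and are uniform in $n_2\ge1$.
\begin{itemize}
\item[(a)] If $\beta=1$ and $n_1=n_2=n$, then
\[
s^*=\max_{\frac1{n+1}\le u\le\frac2{n+2}}
\frac{(n+1)u-1}{n}\sqrt{\frac{u\,\big(2-(n+2)u\big)}{(2-3u)\big(2n-2-(n-2)u\big)}}\ .
\]
\item[(b)] If $\beta=1$, then $s^*$ strictly decreases in $n_1$ and strictly increases in $n_2$. With $\tau:=(1-\sqrt{1-1/n_1}\,)^2$,
\[
\frac{\tau}{1+V(\tau)+\frac1{2n_1}}\le s^*\le\frac{\tau}{1+V(\tau)},
\qquad
s^*=\frac{n_2}{n_2+1}\cdot\frac{1+O(1/n_1)}{4n_1^2}.
\]
\item[(c)] If $\beta<1$, then
\[
s^*=\frac{1-\beta}{(2-\beta)(3-\beta-c_2)}\cdot\frac{1+O(1/n_1)}{n_1}.
\]
\item[(d)] If $\beta>1$, then $s^*=0$ iff $n_1\ge\beta/(\beta-1)$.
\end{itemize}
\end{theorem}

For $n=2$, the substitution $u=\frac23(1-a)$ turns (a) into the maximum of $\sqrt{(1-a)(1-2a)^2(4a-1)/(36a)}$ over $[\frac14,\frac12]$, which is Theorem 1 of \cite{ack}.

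\begin{proof}
(a) Put $b:=1/n$, $c:=1-b$, $Z:=X+Y$ and $W:=Y-X$. Equations \eqref{scaled} read $T(X+c)=X(b-X)$ and $T(Y+c)=Y(Y-b)$. Their sum and difference give
\[
T(Z+2c)=W(Z-b),\qquad W(W-2T)=Z(2b-Z).
\]
Here $Z>Y>b$, and adding the equations \eqref{scaled} shows that $Z<2$. Eliminating $W$ yields
\[
T^2=\frac{Z(2b-Z)(Z-b)^2}{(Z+2c)(2-Z)},
\]
so $Z<2b$. As $X$ tends to $0$ and to $b$, $Z$ tends to $b$ and to $2b$. Hence $Z$ ranges over exactly $(b,2b)$. Substituting $Z=u/(1-u)$ in $S=T/(1+Z)$ gives the formula.

(b) The ratio $V(t)/t=1+1/(V(t)+c_2-1)$ decreases in $t$. So $t/(1+X+V(t))$ strictly increases in $t$. Lowering $n_1$ enlarges the interval $(0,1-c_1)$ and strictly raises $T$ at each $X$. Raising $n_2$ strictly raises $Y-Y/(Y+c_2)$, and so strictly lowers $V$. This proves both monotonicity claims.

The maximum of $T$ is $\tau$, attained at $X=\sqrt{c_1}-c_1\le1/(2n_1)$. Evaluating $S$ there gives the lower bound. The upper bound follows from $T\le\tau$ and $X>0$. Finally, $\tau=(1+O(1/n_1))/(4n_1^2)$ and $1/n_2\le V(\tau)\le1/n_2+\tau+\sqrt\tau$.

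(c) Put $\delta:=1-c_1-X$, so that $T=X\delta/(1-\delta)$ and $T/(X+T)=\delta$. Since $\eta D(x+y)=1$ and $\eta D(y)=1+X$, condition \eqref{under} becomes
\[
n_1\,\delta\,(1+X)\le1 .
\]
It forces $\delta\le1/n_1$. For such $\delta$ we have $X=1-\beta+O(1/n_1)$, and also $Y=1-c_2+O(1/n_1)$ because $1-c_2\ge1-\beta>0$. Thus
\[
S=\frac{(1-\beta)\,\delta}{3-\beta-c_2}\,\big(1+O(1/n_1)\big),
\]
and the largest admissible $\delta$ is $(1+O(1/n_1))/((2-\beta)n_1)$.

(d) This is the condition $c_1\ge1$.
\end{proof}

In case (c), the maximum of $S$ over the whole interval stays bounded away from zero, since $c_1\to\beta<1$. In large markets with loyal customers, the threshold is therefore set by the deviation to a zero price, which first-order conditions do not detect. Table \ref{tab} gives some values for $\beta=1$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
 & $n_2=1$ & $n_2=2$ & $n_2=5$ & $n_2\to\infty$\\
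\hline
$n_1=2$ & $3.75\%$ & $4.64\%$ & $5.24\%$ & $5.59\%$\\
$n_1=3$ & $1.54\%$ & $1.97\%$ & $2.30\%$ & $2.50\%$\\
$n_1=5$ & $0.53\%$ & $0.69\%$ & $0.83\%$ & $0.93\%$\\
\hline
\end{tabular}
\caption{Rounded values of $s^*$ for linear demand and $\beta=1$. By Theorem \ref{thm:size}(b), the top right entry is the supremum over all markets with $n_1\ge2$.}
\label{tab}
\end{table}

\subsection{Mixed and correlated equilibria}

Could the ISPs sustain positive prices beyond $s^*$ by randomizing? A \emph{correlated equilibrium} is a probability law on price profiles under which no provider gains, in expectation, by replacing its price with a measurable function of that price. Revenues are bounded, since $D(p)\le D(0)e^{-h(0)p}$. We call the equilibrium \emph{active} if each provider's expected revenue, conditional on its own price, is almost surely positive. This covers active NEPs and all mixed NEPs with positive expected revenues.

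\begin{theorem}\label{thm:corr}
Assume (A1) and (A2), and let $n_1\ge2$ and $0<s<\pmax$. If $s>s^*$, the only active correlated equilibrium is $\NEP{B}$. If $s\le s^*$, then in every active correlated equilibrium, almost surely,
\[
p_{1i}+s\le m^+(s)\quad\text{and}\quad p_{2j}-s\ge q^+(s)\qquad\text{for all }i,j.
\]
\end{theorem}

\begin{proof}
Fix an active correlated equilibrium. Let $\ox$ be the essential supremum of $\max_ip_{1i}$, and $\uy$ the essential infimum of $\min_jp_{2j}$. Activity gives $\uy<\pmax$. Write $U(z)$ for a provider's revenue at price $z$, the other prices being fixed and within these bounds. Say that $z'$ \emph{beats} $z$ if $U(z')>U(z)$ whenever $U(z)>0$. A set of prices all beaten by one $z'$ has probability zero. Otherwise, switching from them to $z'$ would never lose, and by activity it would gain with positive probability.

\emph{Step 1: $\ox+\uy<\pmax$.} Let $z_1$ be the unique maximizer of $\pi(z)=(z+s)D(z+\uy)$ on $z\ge0$. Then $z_1+\uy<\pmax$. Lowering a price never lowers the share, so \eqref{lc} gives $U(z)\le U(z_1)\,\pi(z)/\pi(z_1)$ for an ISP and $z>z_1$. Thus $z_1$ beats all higher prices, and $\ox\le z_1$.

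In the next two steps, $f_k$ and $G_k$ refer to the symmetric profile $(\ox,\uy)$.

\emph{Step 2: if $\ox>0$, then $G_1\le1$ and \eqref{under} holds.} Consider an ISP, and let $0\le z'<z\le\ox$ with $U(z)>0$. No rival charges zero, so its share is $1/(1+Az^\beta)$ with $A\ge(n_1-1)\ox^{-\beta}$. The ratio $(1+Az^\beta)/(1+Az'^\beta)$ is nondecreasing in $A$. Together with \eqref{lc} and $p_{2j}\ge\uy$, this gives
\[
U(z')/U(z)\ \ge\ f_1(z')/f_1(z).
\]
If $f_1(z')>f_1(\ox)$ for some $z'<\ox$, then by continuity $z'$ beats all prices in some interval $(\ox-\varepsilon,\ox]$. This contradicts the definition of $\ox$. So $\ox$ maximizes $f_1$ on $[0,\ox]$. Hence $f_1'(\ox)\ge0$ and $f_1(\ox)\ge f_1(0)$, as claimed.

\emph{Step 3: $\uy>s$ and $G_2\ge1$.} Consider a CP, and let $\uy\le z<z'$ with $U(z)>0$ and $\ox+z<\pmax$. Now $A\le(n_2-1)\uy^{-\beta}$, and the same ratio is nonincreasing in $A$. With \eqref{lc} and $p_{1i}\le\ox$, we get $U(z')/U(z)\ge f_2(z')/f_2(z)$. As in Step 2, it follows that $\uy$ maximizes $f_2$ on $[\uy,\infty)$. Since $f_2$ vanishes at $s$ and is positive just above, $\uy>s$. Then $f_2'(\uy)\le0$ gives $G_2\ge1$.

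\emph{Step 4.} If $\ox>0$, Lemma \ref{lem:comp} with $s'=s$ gives an interior NEP with $m'\ge\ox+s$ and $q'\le\uy-s$. So $s\le s^*$, and the bounds follow from $m'\le m^+(s)$ and $q'\ge q^+(s)$.

If $\ox=0$, all ISPs charge zero almost surely, and Step 3 gives $\uy-s\ge\rho(s,s)$. Let $\oy$ be the essential supremum of $\max_jp_{2j}$. A CP now earns $(z-s)D(z)/(1+Az^\beta)$. The arguments of Steps 1 and 2, applied to the CPs, give $\oy<\pmax$ and $G_2(s,\oy-s,s)\le1$. Hence $\oy-s\le\rho(s,s)$, and the equilibrium is $\NEP{B}$. When $s\le s^*$ it satisfies the bounds, because $s<m^+(s)$ and $\rho(s,s)\ge q^+(s)$.
\end{proof}

\subsection{Summary}

With at least two receivers, active equilibria fall into two regimes:
\begin{itemize}
\item Up to $s^*$, the receivers can sustain positive prices, but never above those of $\NEP{1}$. Zero prices are also sustainable.
\item Beyond $s^*$, their usage-based income comes from the side payment alone, even if they randomize or use a correlation device.
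\end{itemize}

\section{The paradox of side payments}
\label{sec:paradox}

We now compare revenues with those at the neutral NEP \eqref{neutral}, which we regard as $\NEP{1}$ for $s=0$. It exists iff $c_1,c_2<1$, and so always when $\beta\le1$.

\subsection{Payments below the neutral price}

\begin{theorem}\label{thm:paradox}
Assume (A1) and (A2), and let $n_1\ge2$ and $c_1,c_2<1$.
\begin{itemize}
\item[(a)] At $\NEP{1}$, ISP revenues strictly decrease and CP revenues strictly increase with $s$ on $[0,s^*]$. Moreover $s^*<x_0$.
\item[(b)] Let $0<s<x_0$. In every active correlated equilibrium, the ISPs' total revenue is almost surely below its neutral value, and each CP's expected revenue is above its neutral value.
\end{itemize}
\end{theorem}

So in this range the paradox does not depend on linear demand, on equal group sizes, or on which active equilibrium is played.

\begin{proof}
A group with margin $\mu$, facing the margin $r$, earns $\mu D(\mu+r)$ in total. This is strictly increasing in $\mu$ as long as $\mu\,h(\mu+r)\le1$. At an interior NEP both margins satisfy this inequality, since $G_1=G_2=1$.

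(a) Let $0\le s'<s\le s^*$, and let $(m',q')$ and $(m,q)$ be the respective margins at $\NEP{1}$. Lemma \ref{lem:comp} and the extremality of $\NEP{1}$ give $m'>m$ and $q'\le q$. Therefore
\begin{align*}
m\,D(m+q)&\le m\,D(m+q')<m'D(m'+q'),\\
q'D(m'+q')&<q'D(m+q')\le q\,D(m+q).
\end{align*}
Taking $s'=0$ gives $s<m^+(s)<x_0$ and $q^+(s)\ge y_0$. In particular $s^*<x_0$.

(b) Almost surely, all margins $m_i=p_{1i}+s$ and $q_j=p_{2j}-s$ satisfy $m_i<x_0$ and $q_j\ge y_0$. For $s\le s^*$, this follows from Theorem \ref{thm:corr} and the bounds just proved. For $s>s^*$ the equilibrium is $\NEP{B}$, where $m_i=s<x_0$ and $q_j=\rho(s,s)\ge\rho(x_0,0)=y_0$.

The ISPs' total revenue is the average, with weights $\sigma_{1i}\sigma_{2j}$, of the terms
\[
m_i\,D(m_i+q_j)\le m_i\,D(m_i+y_0)<x_0\,D(x_0+y_0).
\]
A CP that always charged $y_0+s$ would have a share of at least $1/n_2$ and would face demands $D(m_i+y_0)>D(x_0+y_0)$. Its expected revenue in equilibrium therefore exceeds $y_0D(x_0+y_0)/n_2$.
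\end{proof}

\subsection{Large payments}

Some bound on $s$ is necessary, even in the model of \cite{ack}. Take linear demand, $\beta=1$ and $n_1=n_2=n\ge2$. Then $x_0=1/(n+2)$, and the ISPs' total neutral revenue is $n/(n+2)^2\le1/8$.

Let $s=1/2$. As $s>x_0>s^*$, the only active equilibrium is $\NEP{B}$. There $G_2=1$ and $c_2>0$ give $q/(\frac12-q)<1$, so $q<1/4$. Demand is $\frac12-q>\frac14$, and the ISPs earn more than $1/8$ in total. For every $n\ge2$, this payment benefits its receivers.

\section{Conclusions}
\label{sec:conclusion}

We extended the threshold theorem of \cite{ack} from two providers of each type to groups of any sizes, under assumptions (A1) and (A2). With competing receivers, the same threshold governs active mixed and correlated equilibria. Under linear demand, it decays like $1/n_1$ for $\beta<1$, decays like $1/n_1^2$ for $\beta=1$, and reaches zero at a finite $n_1$ for $\beta>1$.

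We also proved the paradox of side payments for competing receivers, whenever the neutral game has an interior NEP and the payment is below their neutral price. An example shows that it does not extend to all payments.

\subsection{Future Work}

Providers of the same type are identical in our model, and Lemma \ref{lem:sym} relies on this. Unequal costs or advertising incomes would need another argument. We have also not determined which equilibrium price adjustment selects below $s^*$, nor the exact set of payments above $x_0$ that benefit the receivers.

\begin{thebibliography}{99}

\bibitem{abc} E. Altman, P. Bernhard, S. Caron, G. Kesidis, J. Rojas-Mora and S. Wong, ``A study of non-neutral networks with usage-based prices,'' arXiv:1006.3894, 2010.

\bibitem{ack} E. Altman, S. Caron and G. Kesidis, ``Application neutrality and a paradox of side payments,'' arXiv:1008.2267, 2010.

\bibitem{ahs} E. Altman, M. K. Hanawal and R. Sundaresan, ``Regulation of off-network pricing in a nonneutral network,'' arXiv:1204.4647, 2012.

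\bibitem{ajk} R. Amir, M. Jakubczyk and M. Knauff, ``Symmetric versus asymmetric equilibria in symmetric supermodular games,'' \emph{International Journal of Game Theory} 37(3), 307--320, 2008.

\bibitem{apk} S. P. Anderson, A. de Palma and B. Kreider, ``Tax incidence in differentiated product oligopoly,'' \emph{Journal of Public Economics} 81(2), 173--192, 2001.

\bibitem{cmt} P. Coucheney, P. Maill\'e and B. Tuffin, ``Impact of competition between ISPs on the net neutrality debate,'' \emph{IEEE Transactions on Network and Service Management}, 2013.

\bibitem{hahn} R. Hahn and S. Wallsten, ``The economics of net neutrality,'' \emph{Economists' Voice} 3(6), 1--7, 2006.

\bibitem{kes1} G. Kesidis, ``Side-payment profitability under convex demand-response modeling congestion-sensitive applications,'' arXiv:1110.1779, 2011.

\bibitem{kes2} G. Kesidis, ``Variation of `The effect of caching on a model of content and access provider revenues in information-centric networks','' arXiv:1304.1942, 2013.

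\bibitem{mr} P. Milgrom and J. Roberts, ``Rationalizability, learning, and equilibrium in games with strategic complementarities,'' \emph{Econometrica} 58(6), 1255--1277, 1990.

\bibitem{seade} J. Seade, ``Profitable cost increases and the shifting of taxation: equilibrium responses of markets in oligopoly,'' Warwick Economic Research Papers, 1985.

\end{thebibliography}

\end{document}
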